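# When the Cross Moment Model Becomes a Luce Model: A Smoothness Threshold for Large Menus

Claude

*Autonomous unpublished manuscript*

**Abstract**—The cross moment model (CMM) predicts choices from the means and covariances of utilities. In small examples it avoids the Independence of Irrelevant Alternatives, and in a numerical test it came close to the arcsine law for a random walk. We ask whether these properties survive as the number of alternatives grows.

We first bound, for every mean and covariance, the distance between the CMM shares of groups of alternatives and a Luce rule. We then let the alternatives fill bounded regions of a $d$-dimensional attribute space. The means are bounded, and the errors have stationary increments with a spectral density $f$ that satisfies a mild tail regularity condition. In the limit, the shares of disjoint regions always follow a Luce rule if and only if $\sqrt f$ is not integrable at infinity. In that case the means drop out.

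If $f(\omega)\sim c|\omega|^{-d-2H}$ with $0<H<d/2$, and alternatives are sampled independently from a density $\rho$ on a cube, the limiting choice density is proportional to $\rho^{1-2H/d}$. For a walk with $n$ uncorrelated steps of zero mean and equal variance, the limit is uniform rather than arcsine. We find the exact correction of order $1/\log n$, which is U-shaped.

**Index Terms**—Arcsine law, cross moment model (CMM), Independence of Irrelevant Alternatives (IIA), Luce model.

## I. INTRODUCTION

Let a consumer choose from a finite menu $A$, in which alternative $i$ has random utility $U_i=\mu_i+\epsilon_i$. The analyst knows only the means $\mu_i$ and the covariance matrix $\Sigma$. Among all distributions with these moments, the cross moment model of Mishra, Natarajan, Tao and Teo [1] selects one that attains

$$Z=\sup E\Big[\max_{i\in A}U_i\Big],\tag{1}$$

and reports the probability that each alternative is best.

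The classical benchmark is the rule of Luce [2], which includes multinomial logit. Each alternative has a fixed weight, and its share of any menu is proportional to that weight. This is the IIA property. The standard objection, due to Debreu [3], concerns near-duplicates. If a car and a bus split a market equally, a second bus of another color should leave the car with one half. A Luce rule leaves it with one third.

Example 3 of [1] shows that CMM handles this test correctly with three alternatives. Example 4 of [1] takes the partial sums of a random walk as utilities and finds CMM probabilities close to the arcsine law. In this paper we determine what becomes of both observations on large menus.

1. For every $\mu$ and $\Sigma$, an explicit inequality bounds the distance between the CMM shares of groups and a Luce rule (Proposition 1).
2. For bounded means and errors with stationary increments and a regular spectral density $f$ (Assumption S), IIA returns for the shares of disjoint regions exactly when $\sqrt f$ is not integrable at infinity (Proposition 2).
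3. If $f\sim c|\omega|^{-d-2H}$ with $0<H<d/2$ and alternatives are sampled independently on a cube, their density enters the limit with exponent $1-2H/d$ (Proposition 3). This exponent plays the role of the size coefficient in McFadden's model of aggregated alternatives [4].
4. For the driftless walk with equal step variances, CMM tends to the uniform law, with a correction of order $1/\log n$ given by the Clausen function (Proposition 4).

The closest earlier work is that of Ahipaşaoğlu, Li and Natarajan [5]. They rewrote CMM as a concave program on the simplex in order to compute it for many alternatives, and we use their representation. Natarajan, Song and Teo [6] treat the model that uses only marginal information. We know of no earlier limit law for CMM probabilities.

For the random walk, the order $\sqrt n\log n$ of the optimal value belongs to the Rademacher–Menshov theory (see [7]). A closely related value, a factorization norm of the prefix-sum matrix, has recently been determined up to $o(1)$ (see [8], [9]). Our results concern the distribution of the chosen alternative. Among our tools, covariance tapering comes from spatial statistics [10], and the covering and packing argument follows [11], [12].

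Section II proves the Luce bound. Section III derives the threshold and the limit laws. Section IV treats three examples, including the random walk, and Section V concludes.

## II. A LUCE BOUND FOR THE CROSS MOMENT MODEL

Problem (1) is the same as maximizing $E[U_J]$ over joint laws of the utilities and a random index $J$. We call the law of $J$ in an optimal pair a *CMM law*. These are the probabilities produced by the semidefinite program of [1], and our statements hold for every CMM law.

Let $v_i$ be vectors in a real Hilbert space with Gram matrix $\Sigma$. Call a family $y=(y_i)$ *admissible* if $\sum_i\langle t,y_i\rangle^2\le|t|^2$ for all $t$. Equivalently, $|\sum_iq_iy_i|\le|q|$ for all $q$. Define the *weight* of a group $B\subseteq A$ by

$$w_v(B)=\max_{y\text{ admissible}}\ \sum_{i\in B}\langle v_i,y_i\rangle^2,\qquad z_v(B)=\sqrt{w_v(B)}.\tag{2}$$

The same program arises in discriminating pure quantum states [13]. Duality of the trace and operator norms gives

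$$z_v(B)=\max_p\ \operatorname{tr}\big(P^{1/2}\Sigma P^{1/2}\big)^{1/2},\tag{3}$$

where $P=\operatorname{diag}(p)$ and $p$ ranges over probability vectors supported on $B$. Throughout, $\operatorname{tr}X^{1/2}$ is the trace of the matrix square root.

**Lemma 1:**

a) The weight is monotone and subadditive in $B$. It is additive over disjoint groups that span orthogonal subspaces.

b) If $v_i=a_i+b_i$, then $z_v\le z_a+z_b$. Multiplying the $v_i$ by scalars in $[-1,1]$ does not increase $z_v$. The weight is monotone in $\Sigma$ for the semidefinite order.

c) We have $w_v(B)\le\sum_{i\in B}|v_i|^2$ and $w_v(B)\le\operatorname{rank}(\Sigma)\max_i|v_i|^2$.

*Proof:* Admissibility is preserved by taking subfamilies and by orthogonal projection. The union of admissible families in orthogonal subspaces is admissible. This gives a). The first two claims in b) follow from (2), and the third from (3). For c), note that $|y_i|\le1$, and that an admissible family in dimension $k$ has $\sum_i|y_i|^2\le k$. ∎

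For a law $p$ on $A$, let $\bar v=\sum_ip_iv_i$ and $\Omega_v(p)=\operatorname{tr}\operatorname{Cov}_p(v)^{1/2}$, where $\operatorname{Cov}_p(v)$ is the covariance of $v_J$ when $J\sim p$. The first assertion below is the representation of [5].

**Lemma 2:** The CMM laws are the maximizers of $\mu'p+\Omega_v(p)$, and the maximum is $Z$. For each CMM law $p$ there is an admissible $y$ such that

$$\langle v_i-\bar v,y_i\rangle=(Z+\mu'p-2\mu_i)\sqrt{p_i}\qquad\text{for all }i.\tag{4}$$

*Proof:* For a unit vector $q$ and admissible $y$, put $p_i=q_i^2$ and

$$\Phi(q,y)=\sum_iq_i^2\mu_i+\sum_iq_i\langle v_i,y_i\rangle-\Big\langle\sum_iq_i^2v_i,\ \sum_iq_iy_i\Big\rangle.\tag{5}$$

Trace norm duality gives $\max_y\Phi=\mu'p+\Omega_v(p)$.

Work in the span of the $v_i$. Any feasible utility vector can be written as $U_i=\mu_i+\langle v_i,\xi\rangle$, where $\xi$ has mean zero and identity covariance. Given $J$, set

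$$q_i=\sqrt{\Pr(J=i)},\qquad y_i=E[\xi1_{J=i}]/q_i,$$

with $y_i=0$ if $q_i=0$. Bessel's inequality makes $y$ admissible. Moreover $\sum_iq_iy_i=0$ and $E[U_J]=\Phi(q,y)$.

Conversely, given $(q,y)$, draw $J$ with probabilities $q_i^2$. The vector $y_J/q_J-\sum_iq_iy_i$ has mean zero and covariance at most $I$. Add an independent centered Gaussian vector to obtain $\xi$ with covariance $I$. Again $E[U_J]=\Phi(q,y)$. This proves the first assertion.

Now take the pair $(q,y)$ built from an optimal $(U,J)$. It maximizes $\Phi$, and $\sum_iq_iy_i=0$. Stationarity in $q$ on the unit sphere therefore reads

$$2\mu_iq_i+\langle v_i-\bar v,y_i\rangle=\lambda q_i.$$

Multiplying by $q_i$ and summing gives $\lambda=Z+\mu'p$. ∎

In particular, CMM laws depend on $\Sigma$ only through the variances $|v_i-v_j|^2$ of utility differences.

In the next result, $b_i$ is any part of the error that we wish to disregard, such as a common factor. It may be zero.

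**Proposition 1:** Write $v_i=a_i+b_i$ in any way, and let $B_1,\dots,B_m$ partition $A$. Put

$$\zeta^2=\sum_jw_a(B_j),\qquad r=\max_i\mu_i-\min_i\mu_i,\qquad s=\max_i|v_i|.$$

If $\zeta>0$, every CMM law satisfies

$$\frac12\sum_{j=1}^m\Big|p(B_j)-\frac{w_a(B_j)}{\zeta^2}\Big|\ \le\ 2\Big(1-\frac{z_a(A)}{\zeta}\Big)+\frac{4\,(r+s+z_b(A))}{\zeta}.\tag{6}$$

*Proof:* Shift the means so that $-r\le\mu_i\le0$. Evaluating (5) at a pair that maximizes $\sum_iq_i\langle v_i,y_i\rangle$ gives $Z\ge z_v(A)-r-s$. Hence the factor $Z+\mu'p-2\mu_i$ in (4) is at least

$$\lambda_0=z_a(A)-z_b(A)-2r-s.$$

With $y$ from (4), put $e_i=\langle b_i-\bar v,y_i\rangle$. Then $|e|\le z_b(A)+s$ and

$$\lambda_0\sqrt{p_i}\le\langle a_i,y_i\rangle+e_i.$$

Write $P_j=p(B_j)$ and $L_j=w_a(B_j)/\zeta^2$. Multiply the last inequality by $\sqrt{p_i}$, sum over $B_j$, and apply Cauchy–Schwarz:

$$\lambda_0P_j\le\zeta\sqrt{P_jL_j}+\sqrt{P_j}\,|e_{B_j}|.$$

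Since $P_j-L_j\le2P_j-2\sqrt{P_jL_j}$, we obtain

$$P_j-L_j\le2P_j(1-\lambda_0/\zeta)+2\sqrt{P_j}\,|e_{B_j}|/\zeta.$$

The right side is nonnegative, because $\lambda_0\le z_a(A)\le\zeta$. The left side of (6) equals $\sum_j(P_j-L_j)_+$, so it is at most $2(1-\lambda_0/\zeta)+2|e|/\zeta$. This gives (6). ∎

Thus CMM is close to a Luce rule whenever the weights are large and nearly additive.

## III. MENUS THAT FILL AN ATTRIBUTE SPACE

Identify an alternative with its attribute vector $x\in\mathbb R^d$, and let its utility be $\mu(x)+\epsilon(x)$. We assume that $\mu$ is bounded and that

$$E\big(\epsilon(x)-\epsilon(x')\big)^2=\int\big|e^{i\omega\cdot x}-e^{i\omega\cdot x'}\big|^2f(\omega)\,d\omega,$$

where $f\ge0$ is even and $\int\min(1,|\omega|^2)f<\infty$.

**Assumption S:** Outside some ball $\{|\omega|\le R_0\}$, $f$ agrees with a positive even function $g$ on $\mathbb R^d$ such that:

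- for some $C$ and $K$, $g(\omega+\eta)\le C(1+|\eta|)^Kg(\omega)$ for all $\omega$ and $\eta$;
- for each $\eta$, $g(\omega+\eta)/g(\omega)\to1$ as $|\omega|\to\infty$.

The second requirement is a form of Stein's condition for the screening effect [14]. The assumption holds whenever $f\sim c|\omega|^{-d-2H}$ with $c,H>0$. It therefore covers Brownian motion, fractional Brownian fields and the Matérn family.

The first requirement makes $g$ locally bounded. Hence $g$ is integrable, and $\int\sqrt g=\infty$ exactly when $\sqrt f$ is not integrable at infinity.

### A. Estimates for the Weights

Regard complex $L^2(\mathbb R^d)$ as a real Hilbert space. For integrable $\gamma\ge0$, let $w_\gamma$ and $z_\gamma$ refer to the vectors $e^{i\omega\cdot x}\sqrt{\gamma(\omega)}$. These weights are translation invariant. We abbreviate $w=w_g$ and $a(x)=e^{i\omega\cdot x}\sqrt{g(\omega)}$.

Sums like the one in part b) below are familiar from the study of sample continuity [15].

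**Lemma 3:** Fix a cube $D$. The following hold for all finite subsets of $D$, with constants that do not depend on those subsets.

a) For a smooth Hilbert-valued field $u$,
$$w_u(A)\le C_D\sum_{|\alpha|\le d}\int_D|\partial^\alpha u|^2.$$

b) With $Q_k=k+[0,1)^d$,
$$z_\gamma(A)\le C_D\sum_{k\in\mathbb Z^d}\Big(\int_{Q_k}\gamma\Big)^{1/2}.$$

c) If the points of $A$ are at mutual distance at least $h$, then
$$w(A)\ge c_d\,|A|\,h^d\Big(\int_{|\omega|\le1/h}\sqrt g\Big)^2,\qquad c_d>0.$$

d) If $\gamma/g\to\kappa\in(0,\infty)$ at infinity, then for each $\varepsilon>0$ there is $C$ with
$$|w_\gamma(A)-\kappa w(A)|\le\varepsilon w(A)+C.$$

e) For each $m$ and $\delta,\varepsilon>0$ there is $C$ such that sets $A_1,\dots,A_m$ at mutual distance at least $\delta$ satisfy
$$w\Big(\bigcup_jA_j\Big)\ge(1-\varepsilon)\sum_jw(A_j)-C.$$

*Proof:* a) The Sobolev inequality gives
$$\langle u(x),y_x\rangle^2\le C_D\sum_{|\alpha|\le d}\int_D\langle\partial^\alpha u(t),y_x\rangle^2dt.$$
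Sum over $x\in A$ and use admissibility.

b) The part of the field with frequencies in $Q_k$ is
$$\cos(k\cdot x)\,u_k(x)+\sin(k\cdot x)\,iu_k(x),\qquad u_k(x)=e^{i(\omega-k)\cdot x}\sqrt\gamma\,1_{Q_k}.$$
Every derivative of $u_k$ has squared norm at most $\int_{Q_k}\gamma$. Apply a) and Lemma 1b).

c) Let $\psi$ be the square of the Fourier transform of the indicator of the ball of radius $1/4$, normalized in $L^2$. It is nonnegative, and positive on the closed unit ball. The vectors $y_x=h^{d/2}\psi(h\omega)e^{i\omega\cdot x}$ are Fourier transforms of functions supported in nonoverlapping balls of radius $h/2$, so they are orthonormal. Insert them in (2).

d) For large $R$ we have $\gamma\le(\kappa+\varepsilon)g+\gamma1_{|\omega|\le R}$. Lemma 1b) and part b) give $z_\gamma(A)\le\sqrt{\kappa+\varepsilon}\,z_g(A)+C$. Exchange the roles of $\gamma$ and $g$, square both inequalities, and adjust $\varepsilon$.

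e) Take an even Schwartz function $\varphi\ge0$ with integral one whose Fourier transform vanishes outside the open ball of radius $\delta$. Put $\gamma=g*\varphi$. By Assumption S and dominated convergence, $\gamma/g\to1$. The covariance belonging to $\gamma$ vanishes at distances of at least $\delta$, so $w_\gamma$ is additive over the $A_j$. Now apply d). ∎

Since only variances of differences matter, we may represent the errors by

$$v(x)=\big(e^{i\omega\cdot x}-1_{|\omega|\le R_0}\big)\sqrt{f(\omega)}.$$

The field $b=v-a$ has bounded frequencies and is smooth in $x$. By Lemma 3a), $z_b$ is bounded on menus in a fixed cube, and so are $r$ and $s$. For any partition of such a menu, with $\zeta^2=\sum_jw(B_j)$, Proposition 1 gives

$$\frac12\sum_j\Big|p(B_j)-\frac{w(B_j)}{\zeta^2}\Big|\le2\Big(1-\frac{\sqrt{w(A)}}{\zeta}\Big)+\frac C\zeta.\tag{7}$$

### B. The Threshold

Say that finite sets $A_n\subseteq D$ *fill* $D$ if $\sup_{x\in D}\operatorname{dist}(x,A_n)\to0$.

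**Proposition 2:** Let Assumption S hold and let $\mu$ be bounded.

a) Suppose $\int\sqrt g=\infty$. Let $D_1,\dots,D_m$ be disjoint compact sets with nonempty interiors, and let $A_{n,j}$ fill $D_j$. For every $S\subseteq\{1,\dots,m\}$ and $j\in S$, the CMM share of $D_j$ in the menu $\bigcup_{l\in S}A_{n,l}$ is

$$\frac{w(A_{n,j})}{\sum_{l\in S}w(A_{n,l})}+o(1).\tag{8}$$

If $D$ is bounded and Jordan measurable with positive volume, the CMM law on $D\cap h\mathbb Z^d$ converges weakly to the uniform law on $D$ as $h\to0$.

b) Suppose $\int\sqrt g<\infty$. If $\mu$ is continuous and $A_n$ fills a compact set $D$, the CMM laws converge weakly to a limit that does not depend on the choice of the $A_n$. For constant $\mu$, there are three disjoint closed balls for which (8) fails, whatever filling menus and positive weights are used.

*Proof:* a) Suppose menus fill a set with nonempty interior. For each small $h$, they eventually contain $c_1h^{-d}$ points at mutual distance at least $h$, with $c_1>0$ independent of $h$. By Lemma 3c), their weights tend to infinity. Lemma 3e) then shows that the right side of (7) tends to zero, which proves (8).

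For the grid, take a Jordan measurable $E\subseteq D$ and $\varepsilon>0$. Let $T_h=[0,\ell)^d\cap h\mathbb Z^d$. If $\ell$ is small enough, then for all small $h$ the set $E\cap h\mathbb Z^d$

- is covered by at most $(|E|+\varepsilon)\ell^{-d}$ lattice translates of $T_h$;
- contains at least $(|E|-\varepsilon)\ell^{-d}$ such translates, at mutual distances bounded below independently of $h$.

The same holds for $D$, and $w(T_h)\to\infty$. Subadditivity and Lemma 3e) therefore give

$$w(E\cap h\mathbb Z^d)\big/w(D\cap h\mathbb Z^d)\to|E|/|D|.$$

Apply (7) to the partition into $E$ and $D\setminus E$.

b) For a continuous field $u$ on $D$, put $\|u\|_D=\sup_{A\subseteq D}z_u(A)$. Extend $\Omega_u(p)$ to all probability measures on $D$. It is the trace norm of the map $\phi\mapsto\int\phi\,(u-\bar u)\,dp$ on $L^2(p)$, so it satisfies the triangle inequality in $u$.

We have $\Omega_u(p)\le\|u\|_D$. For finitely supported $p$ this follows from (3), because the covariance is at most the second moment. It extends to all $p$ by Fatou's lemma, since each eigenvalue of $\operatorname{Cov}_p(u)$ is weakly continuous in $p$.

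Assumption S gives $(\int_{Q_k}g)^{1/2}\le C\int_{Q_k}\sqrt g$. By Lemma 3b), the part $v_{>R}$ of $v$ with frequencies above $R$ satisfies

$$\|v_{>R}\|_D\to0\qquad(R\to\infty).\tag{9}$$

The remaining part is smooth. By Lemma 3a), it is approximated in $\|\cdot\|_D$ by its projections onto finite-dimensional subspaces. So $\Omega_v$ is a uniform limit of weakly continuous functions, and

$$\Psi(p)=\int\mu\,dp+\Omega_v(p)$$

is weakly continuous. Every law on $D$ is a weak limit of laws on the $A_n$. By Lemma 2, every limit point of the CMM laws therefore maximizes $\Psi$.

The maximizer is unique. Suppose $p$ and $p'$ both maximize, and let $\Delta=\int v\,d(p-p')$. Their average has covariance

$$\tfrac12\operatorname{Cov}_p(v)+\tfrac12\operatorname{Cov}_{p'}(v)+\tfrac14\Delta\otimes\Delta.$$

The map $X\mapsto\operatorname{tr}X^{1/2}$ is concave and strictly increasing, so $\Delta=0$. The Fourier transforms of $p$ and $p'$ then agree for $|\omega|>R_0$. They are analytic, so $p=p'$.

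Finally, let $\mu$ be constant and fix $x_0\ne x_1$. Let $D$ be the union of the closed balls of radius $\delta$ about these points, and put $u=v(x_j)$ on the ball about $x_j$. Then $\|v-u\|_D\to0$ as $\delta\to0$. Indeed, (9) controls the high frequencies uniformly in $\delta\le1$. For the low frequencies, rescale each ball to unit size. The difference and its derivatives are then $O(\delta)$, and Lemma 3a) applies.

If $p$ gives mass $t$ to the first ball, then $\Omega_u(p)=|v(x_0)-v(x_1)|\sqrt{t(1-t)}$. So for small $\delta$, every menu in $D$ that meets both balls gives the first a CMM share within $0.01$ of $1/2$.

Let $D_1$ be the first ball, and let $D_2,D_3$ be disjoint closed balls inside the second. The odds against $D_1$ are close to $1$ for each of $S=\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$. Under a Luce rule, the last odds would be the sum of the first two. ∎

The weights in (8) do not involve the means. To affect the limit, differences in means must grow with the menu.

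**Corollary 1:** In the setting of (8), offer all $m$ regions. Put $\zeta_n^2=\sum_jw(A_{n,j})$, and suppose $w(A_{n,j})/\zeta_n^2\to L_j>0$. Add $\beta_j\zeta_n$ to the means in $D_j$. Then the share of $D_j$ tends to $L_j/(4(\lambda-\beta_j)^2)$, where $\lambda>\max_j\beta_j$ makes these numbers sum to one.

*Proof:* Let $P_j$ be the sum of $q_x^2$ over $A_{n,j}$. By (5), uniformly in $(q,y)$,

$$\Phi/\zeta_n\le\sum_j\big(\beta_jP_j+\sqrt{L_jP_j}\big)+o(1).$$

Choose $y$ optimal for the weight of the whole menu. By Lemma 3e), $\sum_{x\in A_{n,j}}\langle a(x),y_x\rangle^2/\zeta_n^2\to L_j$ for each $j$. Taking $q_x$ proportional to $\langle a(x),y_x\rangle$ within each group then attains the bound up to $o(1)$, for any prescribed $(P_j)$. The limiting function is strictly concave, and its maximizer is the stated vector. ∎

### C. Randomly Sampled Alternatives

**Proposition 3:** Let $f(\omega)\sim c_0|\omega|^{-d-2H}$ with $c_0>0$ and $0<H\le d/2$, and let $\mu$ be bounded. Let $A_n$ consist of $n$ independent points with density $\rho$ on $Q=[0,1]^d$. If $H=d/2$, assume that $\rho$ lies between two positive constants. Then the CMM law converges weakly, in probability, to the law with density

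$$\frac{\rho(x)^\theta}{\int_Q\rho^\theta},\qquad\theta=1-\frac{2H}{d}.\tag{10}$$

*Proof:* Let $F(\phi)$ be the expected weight of a Poisson process with intensity $\phi$, and put $c(t)=F(t1_Q)$. The function $c$ is nondecreasing. Thinning the points while keeping the optimal $y$ in (2) gives $c(\alpha t)\ge\alpha c(t)$ for $0<\alpha\le1$.

For large $t$, the process contains a $t^{-1/d}$-separated subset with expected size of order $t$. To see this, take one point from each occupied cell in a family of separated cells of that side. Lemma 3c) then gives $c(t)\to\infty$ and $c(t)\ge c_1t^\theta$.

*Scaling.* Dilating a menu by $\ell$ amounts to replacing $g(\omega)$ by $\ell^{-d}g(\omega/\ell)\sim\ell^{2H}g(\omega)$. By Lemma 3d), a cube $B$ of side $\ell$ satisfies

$$F(t1_B)=(1+o(1))\,\ell^{2H}c(\ell^dt).\tag{11}$$

Cover $Q$ by $m^d$ cubes of side $1/m$, and pack it with $m^d$ separated cubes of side $\kappa/m$, where $\kappa<1$. Subadditivity, Lemma 3e) and (11) give

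$$(1-o(1))\,\kappa^{2H+d}m^{d\theta}c(t)\le c(m^dt)\le(1+o(1))\,m^{d\theta}c(t).$$

Let $\kappa\to1$. Then $c(\alpha t)/c(t)\to\alpha^\theta$ for $\alpha=m^d$, hence for quotients of such numbers, and by monotonicity for all $\alpha>0$. So (11) yields $F(\alpha t1_B)/c(t)\to\alpha^\theta|B|$. Covering and packing once more gives

$$F(t\phi)/c(t)\to\int_{\{\phi>0\}}\phi^\theta\tag{12}$$

for every nonnegative step function $\phi$ on a cubical grid in $Q$.

*General intensities.* If $\theta=0$, monotonicity extends (12) to $\phi=\rho1_B$ for each cube $B\subseteq Q$.

If $\theta>0$, split the frequencies at $R=|A|^{1/d}$. Lemma 3b) for the low part and Lemma 1c) for the high part give

$$\sqrt{w(A)}\le CR^{d/2-H}+C|A|^{1/2}R^{-H},$$

so $w(A)\le C|A|^\theta$ for all finite $A\subseteq Q$. Couple two Poisson processes through the minimum of their intensities. Subadditivity and Jensen's inequality give

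$$|F(t\phi)-F(t\phi')|\le C\big(t\|\phi-\phi'\|_1\big)^\theta.$$

Since $c(t)\ge c_1t^\theta$, (12) extends to all nonnegative $\phi\in L^1(Q)$.

*Fixed sample size.* Compare $A_n$ with Poisson samples of mean size $(1\pm\varepsilon)n$. The exceptional events contribute $o(1)$ to the expected weight, because $w(A)\le|A|\int g$. Thus for each cube $B\subseteq Q$, the variable $X=w(A_n\cap B)$ satisfies

$$EX/c(n)\to\int_B\rho^\theta.$$

Let $X_i$ be its value after deleting the $i$th sample point. The loss $X-X_i$ is nonnegative and at most that point's term in (2). Hence each loss is at most $\int g$, and the losses sum to at most $X$. The Efron–Stein inequality [16] gives

$$\operatorname{Var}X\le\sum_iE(X-X_i)^2\le\Big(\int g\Big)EX.$$

Therefore $X/c(n)\to\int_B\rho^\theta$ in probability. Applying (7) to each fixed partition of $Q$ into equal cubes proves (10). ∎

## IV. EXAMPLES

*Example 1: Factor Models:* The laptop example of [1] combines random tastes for a few attributes with product-specific errors. When the latter are uncorrelated, $\Sigma=\operatorname{diag}(\sigma_i^2)+\Gamma$, where $\Gamma\succeq0$ has some rank $k$. Apply Proposition 1 to singletons, with $a$ the product-specific part. Lemma 1 gives

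$$\frac12\sum_i\Big|p_i-\frac{\sigma_i^2}{\sum_j\sigma_j^2}\Big|\le\frac{4\big(r+(1+\sqrt k)s\big)}{\big(\sum_j\sigma_j^2\big)^{1/2}}.$$

Suppose there are $n$ products, $r$, $s$ and $k$ are bounded, and the $\sigma_i$ are bounded away from zero. Then CMM is within $O(n^{-1/2})$ in total variation of the Luce rule with weights $\sigma_i^2$.

*Example 2: Red and Blue Buses:* Take constant means and the Matérn density $f=(1+|\omega|^2)^{-d/2-H}$. Represent cars, red buses and blue buses by three small disjoint balls of equal radius, filled with translates of one menu. Place the two bus balls close together.

If $H>d/2$, the proof of Proposition 2b) shows that cars keep about half of the market. If $H\le d/2$, (8) sends all three shares to $1/3$, however small and close the bus balls are. The exponential covariance ($H=1/2$) thus fails Debreu's test in every dimension. The Matérn covariance with $H=3/2$ fails it once there are three attributes.

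A Gaussian field with the same covariance has continuous paths, so multinomial probit leaves cars about one half for every $H>0$.

*Example 3: Random Walk:* Let $U_k$, $1\le k\le n$, be the partial sums of uncorrelated steps with mean zero and equal positive variance. Let $J_n$ have the CMM law. For independent Gaussian steps, the scaled time of the maximum has limiting distribution function $(2/\pi)\arcsin\sqrt x$.

**Proposition 4:** For each fixed $x\in(0,1)$,

$$\Pr(J_n\le xn)=x+\frac1{\pi\log n}\sum_{l\ge1}\frac{\sin2\pi lx}{l^2}+o\Big(\frac1{\log n}\Big).\tag{13}$$

*Proof:* Rescale so that $\Sigma_{ik}=\min(t_i,t_k)$, where $t_i=i/n$. This is the case $f=1/(2\pi\omega^2)$. By Proposition 2a), the CMM law $p$ converges weakly to the uniform law on $[0,1]$. We compare $p$ with the uniform vector $u$.

*Optimality.* Let $V$ have columns $\sqrt{p_i}(v_i-\bar v)$, and put $M(p)=V'V$. Let $Y$ have the columns $y_i$ from (4). Then $Y$ is a contraction, and $\operatorname{tr}Y'V=Z$ is the trace norm of $V$. The singular value decomposition of $V$ forces $Y'V=M(p)^{1/2}$. Hence (4) gives

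$$\big(M(p)^{1/2}\big)_{ii}=Zp_i.\tag{14}$$

Let $I_1=\{i\le xn\}$, and let $I_2$ be its complement. Write $x_j=|I_j|/n$ and $m_j=p(I_j)$. Let $\operatorname{tr}_j$ denote the sum of the diagonal entries indexed by $I_j$.

*Comparison with two circles.* On $I_j$, define a matrix $W_j$ whose entry at lag $\tau=t_i-t_k$ is

$$\frac{x_j}{12}-\frac{|\tau|}2+\frac{\tau^2}{2x_j}=\sum_{l\ge1}\frac{x_j}{2\pi^2l^2}\cos\frac{2\pi l\tau}{x_j}.$$

It is positive semidefinite and circulant. Let $z_j$ be its value in (3). By concavity and cyclic symmetry, the uniform vector attains that value. With $W=W_1\oplus W_2$ and $N(p)=P^{1/2}WP^{1/2}$, we get

$$\operatorname{tr}_jN(p)^{1/2}\le\sqrt{m_j}\,z_j,\qquad\operatorname{tr}_jN(u)^{1/2}=\sqrt{x_j}\,z_j.\tag{15}$$

The matrix $\langle v_i-\bar v,v_k-\bar v\rangle$ differs from $-|t_i-t_k|/2$ by rank at most two. The latter differs from $W$ by a polynomial of degree at most two on each of the four blocks, and hence by rank at most six. So $M(p)-N(p)$ has rank at most eight.

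Put $R_j(p)=\operatorname{tr}_j\big(M(p)^{1/2}-N(p)^{1/2}\big)$. We claim that

$$R_j(u)=O(1),\qquad R_j(p)-R_j(u)\to0.\tag{16}$$

Use the formula

$$X^{1/2}=\frac2\pi\int_0^\infty X(I+\tau^2X)^{-1}d\tau.$$

The integrands for $M$ and $N$ differ by a matrix of rank at most eight and norm at most $\tau^{-2}$. The range $\tau>T$ therefore contributes at most $16/(\pi T)$ to $|R_j|$.

The range $\tau\le T$ gives $X\psi_T(X)$, where $\psi_T$ is continuous on $[0,1]$. Both $M$ and $N$ have trace at most one, which proves the first claim. It also allows us to replace $\psi_T$ by a polynomial, with arbitrarily small error uniformly in $n$.

For fixed $l\ge1$, $\operatorname{tr}_jM(p)^l$ and $\operatorname{tr}_jN(p)^l$ are $l$-fold integrals against $p$ of products of covariance kernels. These kernels converge uniformly. The limiting integrands are bounded, and continuous except where a variable equals $x$. Since $p$ and $u$ both tend to Lebesgue measure, the integrals have the same limits for $p$ and for $u$. Letting $T\to\infty$ proves (16).

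Combining (14)–(16) gives

$$Zm_j\le(\sqrt{m_j}-\sqrt{x_j})\,z_j+\operatorname{tr}_jM(u)^{1/2}+o(1).\tag{17}$$

*The uniform vector.* The matrix $n^2M(u)$ is the pseudoinverse of the Laplacian of the path on $n$ vertices. So the nonzero eigenvalues of $M(u)^{1/2}$ and their unit eigenvectors are

$$\frac1{2n\sin(\pi l/2n)},\qquad\Big(\sqrt{2/n}\,\cos\frac{\pi l(i-1/2)}n\Big)_{i\le n},\qquad1\le l<n.$$

Their sum is $\Lambda=\pi^{-1}\log n+O(1)$, and $Z\ge\Lambda$ by Lemma 2. Summing the squared cosines over $I_1$ gives

$$\operatorname{tr}_1M(u)^{1/2}=x_1\Lambda+\sum_{l=1}^{n-1}\frac{\sin2\pi lx_1}{4n^2\sin(\pi l/2n)\sin(\pi l/n)}.$$

The terms with $l\le n/2$ are $O(l^{-2})$, and the others sum to $O(\log n/n)$. Hence

$$\operatorname{tr}_jM(u)^{1/2}=x_j\Lambda+\kappa_j+o(1),\qquad\kappa_1=-\kappa_2=\frac1{2\pi^2}\sum_{l\ge1}\frac{\sin2\pi lx}{l^2}.$$

By (15) and (16), $z_j=\sqrt{x_j}\,\Lambda+O(1)$. Since $m_j-x_j\to0$, we have $z_j/(\sqrt{m_j}+\sqrt{x_j})=(\tfrac12+o(1))\Lambda$. Substituting in (17) and using $Z\ge\Lambda$,

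$$\big(\tfrac12+o(1)\big)\Lambda\,(m_j-x_j)\le\kappa_j+o(1),\qquad j=1,2.$$

Because $m_2-x_2=-(m_1-x_1)$, the two inequalities force $\Lambda(m_1-x_1)\to2\kappa_1$. This is (13). ∎

The correction term in (13) has derivative $-2\log(2\sin\pi x)/\log n$, which is U-shaped like the arcsine density. At $x=1/4$, the first two terms of (13) equal $1/4+0.2916/\log n$. This matches the arcsine value $1/3$ near $n=33$. We have not bounded the remainder at that size, but the slow decay suggests why a plot for moderate $n$ resembles the arcsine law.

## V. CONCLUSION

Whether CMM avoids IIA on large menus depends on the smoothness of the errors. For bounded means and stationary increments satisfying Assumption S, the dividing line is the integrability of $\sqrt f$ at infinity. For power-law spectra, IIA returns exactly when $H\le d/2$. The random walk lies on this boundary, and its limit is uniform.

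The results for random fields concern shares of regions. Apart from the factor model, we have not studied the probabilities of single alternatives. It would also be useful to know whether constraints on fourth moments move the threshold while keeping the model tractable.
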